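\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Hs}{\mathcal{H}^1}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\pf}{\noindent\textbf{Proof:} }

\begin{document}
\title{Paths of Stationary Points of the NC-Proximal Average under Generic Tilts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimizers of the NC-proximal average can jump as the weights vary. We show that its stationary points can nevertheless be followed. For arbitrary proper, lsc functions on $\R^n$ with bounded domains, and for almost every linear tilt, a path of stationary points of finite length runs from one end of a given segment of weights to the other. If the tilt is uniform on a cube of small size $\sigma$ and the nonconvexity is confined to $k$ coordinates, the worst-case expected length in $\R^n$ has exact order $\sigma^{-\min\{k+1/2,\,n-1\}}$. The global minimizers have expected total variation $O(\sigma^{-1/2})$ for every $k$. Almost surely there is no branching if $n\le2$ and the proximal mappings are Lipschitz, or if the Moreau envelopes are $\C^{2,1/2}$. For $n\ge3$ and $\alpha<1/2$, we construct $\C^{2,\alpha}$ envelopes whose path branches for almost every small tilt.
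\end{abstract}

\section{Introduction}\label{intro}
The proximal average was proposed by Bauschke, Lucet and Trienis \cite{BLT} as a continuous deformation between convex functions. Goebel, Hare and Wang \cite{GHW} showed that, under boundedness and strict convexity assumptions, it carries the minimizer along continuously as well. Nonconvex versions were given by Hare \cite{Hare} and by Chen, Wang and Planiden \cite{CWP}.

We work with the version for $m$ functions due to Hare and Planiden \cite{HP}. Let $f_1,\dots,f_m:\R^n\to\R\cup\{\infty\}$ be proper, lsc and prox-bounded, and let $r$ exceed their thresholds. Write
$$e_rf(x):=\inf_y\left\{f(y)+\frac r2|y-x|^2\right\}$$
for the Moreau envelope, and $P_rf(x)$ for the set on which the infimum is attained. For $\lambda$ in the unit simplex $\Lambda\subset\R^m$, the \emph{NC-proximal average} is
\begin{equation}\label{eq:PA}
PA(x,\lambda):=-e_{r+\delta(\lambda)}\left(-\sum_{i=1}^m\lambda_ie_rf_i\right)(x).
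\end{equation}
Here $\delta$ is continuous, zero at the vertices of $\Lambda$ and positive elsewhere. At the $i$th vertex $PA$ equals $f_i$, provided $f_i+\frac r2|\cdot|^2$ is convex.

The paper \cite{HP} ends with an example in which the minimizers of \eqref{eq:PA} jump. This leaves a basic question: when one nonconvex problem is deformed into another, is there a path of solutions to follow? We take solutions to be stationary points, and we subtract from all the $f_i$ a common \emph{tilt} $\langle v,\cdot\rangle$. Suppose that the $f_i$ have bounded domains and that the weights move along a segment. Our results are as follows.

\begin{enumerate}
\item \emph{Existence.} For almost every $v$, an arc of stationary points of finite length joins the two ends (Theorem \ref{thm:exist}). Without the tilt there may be no continuous path, even for convex functions (Proposition \ref{prop:nopath}).
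\item \emph{Length.} Let $v$ be uniform on $[-\sigma,\sigma]^n$, and let the envelopes be convex in the last $n-k$ coordinates. For fixed $n$, $r$ and domain radius, the worst-case expected distance travelled by $x$ has order
$$\sigma^{-\min\{k+1/2,\ n-1\}}\qquad(\sigma\to0)$$
(Theorems \ref{thm:length} and \ref{thm:sharp}). For fixed $k$ the upper bound is linear in $n$. The global minimizers, jumps included, obey the bound for $k=0$ with no convexity assumption (Theorem \ref{thm:min}).
\item \emph{Branching.} For almost every $v$ the stationary set has no branch point if $n\le2$ and the $P_rf_i$ are single-valued and Lipschitz, or if the envelopes are $\C^{2,1/2}$ (Theorem \ref{thm:nobranch}). Both the dimension $2$ and the exponent $1/2$ are sharp (Theorem \ref{thm:branch}).
\end{enumerate}

The model for the first statement is the probability-one homotopy theorem of Chow, Mallet-Paret and Yorke \cite{CMY}. It rests on Sard's theorem and asks for a $\C^2$ homotopy, hence for $\C^3$ objectives. Nonsmooth versions use piecewise smoothness \cite{ALY} or smooth the problem along the way \cite{BW}; see \cite{Jo} for recent local results on smoothing. The NC-proximal average in general has none of this structure.

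We use several known ideas. The existence proof combines Minty's parametrization \cite{Minty} with the coarea formula and Browder's continuation theorem. Minty's parametrization was applied to generic tilts of a single function in \cite{DL}. Integral bounds for minors of monotone maps appear in \cite{AA}. Averaging a path length over perturbations is in the spirit of smoothed analysis \cite{ST}, which was applied to low-rank nonconvexity in \cite{KN}. For randomly tilted global minimizers, a stability bound of order $\sigma^{-1}$ is proved in \cite{SN}, while untilted paths of minimizers can have infinite length \cite{BP}. Our lower bound uses the mountain climbing problem \cite{GPY}.

The closest work on branching is that of Alberti, Bianchini and Crippa \cite{ABC} on level sets of general maps from $\R^{n+1}$ to $\R^n$. The $\C^{2,1/2}$ statement above follows directly from it, and their counterexample inspired ours. For general Lipschitz maps, branching already occurs when $n=2$. We show that affine dependence on the weights prevents this, and that the gradient structure does not prevent it when $n\ge3$.

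Section \ref{prelim} writes the stationary set as a level set of a locally Lipschitz map. Sections \ref{exist}, \ref{length} and \ref{branch} prove the positive results. Section \ref{examples} shows that they are sharp.

\section{Preliminaries}\label{prelim}
Let $q(x)=|x|^2$, let $\B$ be the closed unit ball, and let $\Hs$ be one-dimensional Hausdorff measure. A \emph{path} is a continuous map on an interval, and an \emph{arc} is an injective path on a compact interval.

Replacing $f_i$ by $f_i(R\,\cdot)/(rR^2)$ and $\delta$ by $\delta/r$ turns $r$ into $1$. It divides distances by $R$ and tilts by $rR$. We therefore take $r=1$ throughout, and express boundedness of the domains by
\begin{equation}\tag{B}\label{B}
\dom f_i\subset\B\quad\text{for all }i.
\end{equation}
The functions
$$h_i:=\tfrac12q-e_1f_i=\left(f_i+\tfrac12q\right)^*$$
are finite and convex, and under \eqref{B} they are $1$-Lipschitz. Conversely, every convex $1$-Lipschitz function $h$ arises in this way from $f=h^*-\frac12q$, which is proper and lsc with domain in $\B$.

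Fix a Lipschitz path $\lambda:[0,1]\to\Lambda$ and put $g_t:=\sum_i\lambda_i(t)h_i$.

\begin{df}
Let $PA^v$ be the NC-proximal average of the functions $f_i-\langle v,\cdot\rangle$. Its \emph{stationary set} is
$$S_v:=\{(x,t)\in\R^n\times[0,1]:0\in\partial_xPA^v(x,\lambda(t))\}.$$
A path in $S_v$ is \emph{crossing} if it starts at $t=0$ and ends at $t=1$.
\end{df}

The parameter $t$ need not be monotone along a crossing path. As the next proof shows, $PA^v(\cdot,\lambda)$ is a convex function minus a quadratic, so the usual subdifferentials all agree.

\begin{lem}\label{lem:stat}
We have $(x,t)\in S_v$ if and only if $x\in\partial g_t(x+v)$. The minimizers of $PA^v(\cdot,\lambda(t))$ are those of $\frac12q-g_t(\cdot+v)$.
\end{lem}
\pf Tilting $f_i$ replaces $h_i$ by $h_i(\cdot+v)$. Put $d=1+\delta(\lambda(t))$ and $G=g_t(\cdot+v)+\frac{d-1}2q$. Expanding the square in \eqref{eq:PA} gives
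$$PA^v(x,\lambda(t))=G^*(dx)-\tfrac d2|x|^2.$$
So $x$ is stationary exactly when $x\in\partial G^*(dx)$. This is equivalent to $dx\in\partial G(x)$, and hence to $x\in\partial g_t(x+v)$. Since $G^{**}=G$, the envelope $e_dPA^v(\cdot,\lambda(t))$ equals $\frac d2q-G=\frac12q-g_t(\cdot+v)$. A proper lsc function and a finite Moreau envelope of it have the same minimizers.\qed

\begin{rem}
Neither set in Lemma \ref{lem:stat} depends on $\delta$. Our results therefore also hold for $\delta\equiv0$, which gives the averages of \cite{BLT,CWP}.
\end{rem}

Define
$$p(\xi,t):=2\xi-P_1g_t(2\xi),\qquad F(\xi,t):=2\big(\xi-p(\xi,t)\big).$$

\begin{lem}\label{lem:minty}
The maps $p$ and $F$ are locally Lipschitz on $\R^n\times[0,1]$, and
$$(x,t)\in S_v\iff x=p(x+\tfrac v2,t)\iff F(x+\tfrac v2,t)=v.$$
Under \eqref{B}, $p$ takes its values in $\B$.
\end{lem}
\pf The vector $p(\xi,t)$ is the unique solution of $p\in\partial g_t(2\xi-p)$. This gives the equivalences and the last statement. The map $P_1g_t$ is nonexpansive, and it is locally bounded uniformly in $t$. If $P$ and $P'$ are the proximal points of convex functions $g$ and $g'$ at the same point, strong convexity gives
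\begin{equation}\label{eq:proxstab}
|P-P'|^2\le(g-g')(P')-(g-g')(P).
\end{equation}
On a bounded set, $g_t-g_{t'}$ has Lipschitz constant $O(|t-t'|)$. Thus \eqref{eq:proxstab} gives local Lipschitz continuity in $t$.\qed

\medskip
We use four classical facts. See \cite{Federer} for (F1) and (F2), \cite[Ch.~3]{Falconer} for (F3), and \cite{Browder} for (F4).

\begin{itemize}
\item[(F1)] Let $\Psi$ be locally Lipschitz on a closed convex subset of $\R^d$ with nonempty interior. If $\Psi$ maps into $\R^{d-1}$, almost every level set has locally finite $\Hs$ measure. If it maps into $\R^d$, then $\int_E|\det D\Psi|=\int\#(E\cap\Psi^{-1}(c))\,dc$ for measurable $E$. In that case, for almost every $c$, each preimage of $c$ is \emph{regular}: it is an interior point at which $\Psi$ is differentiable with invertible derivative.
\item[(F2)] A continuous real function $\varphi$ on a compact interval has total variation $\int\#\varphi^{-1}(c)\,dc$.
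\item[(F3)] In a compact connected subset of $\R^d$ of finite $\Hs$ measure, any two distinct points are joined by an arc of finite length.
\item[(F4)] If $T:\B\times[0,1]\to\B$ is continuous, some connected component of $\{(x,t):T(x,t)=x\}$ meets both $t=0$ and $t=1$.
\end{itemize}

\section{Existence}\label{exist}
\begin{thm}\label{thm:exist}
Let the $f_i$ be proper, lsc and prox-bounded with thresholds below $r=1$, and let $\lambda(\cdot)$ be Lipschitz. For almost every $v\in\R^n$, the set $S_v$ has locally finite $\Hs$ measure. If \eqref{B} holds, then for almost every $v$ it contains a crossing arc of finite length.
\end{thm}
\pf By Lemma \ref{lem:minty}, $S_v$ is a translate of $F^{-1}(v)$, so the first statement follows from (F1). Under \eqref{B}, $S_v$ is the fixed point set of $T(x,t)=p(x+\frac v2,t)$ on $\B\times[0,1]$. Apply (F4) and then (F3).\qed

\medskip
In particular, if $\lambda(\cdot)$ visits every vertex, one arc passes through stationary points of all $m$ tilted vertex problems. As in \cite{CMY}, one can also leave the target unperturbed and randomize the starting point.

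\begin{cor}\label{cor:target}
Let $f_2$ be proper and lsc with domain in $\B$, let $f_1$ be the indicator function of $\{a\}$, and let $\lambda(t)=(1-t,t)$. For almost every $a\in\B$ there is a path $[0,\infty)\to S_0$ of locally finite length that starts at $(a,0)$ and along which $t\to1$. Every cluster point of its $x$-component is stationary for $PA(\cdot,\lambda(1))$, and this function is $f_2$ if $f_2+\frac12q$ is convex.
\end{cor}
\pf The stationarity condition is $x\in(1-t)a+t\partial h_2(x)$. Form $p$ and $F$ from the family $th_2$, and put $x'=x-(1-t)a$. The condition becomes
$$x'=p\left(x'+\tfrac{1-t}2a,t\right),\quad\text{that is,}\quad F\left(x'+\tfrac{1-t}2a,t\right)=(1-t)a.$$
Apply (F1) to $F/(1-t)$. For almost every $a$, the set $S_0\cap\{t\le\tau\}$ has finite $\Hs$ measure for all $\tau<1$. Almost all of its $t$-slices are then finite, so we may choose $0=t_0<t_1<\cdots\to1$ with finite slices.

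By (F4) and (F3), an arc $\gamma_j$ of finite length joins $(a,0)$ to the slice at $t_j$ within $\{t\le t_j\}$. Pass to a diagonal subsequence along which, for each $i$, the last point of $\gamma_j$ on the slice at $t_i$ is eventually a fixed point $A_i$. Then $A_i$ and $A_{i+1}$ are joined by an arc of finite length in $S_0\cap\{t_i\le t<1\}$. Concatenate these arcs. The statement on cluster points holds because $S_0$ is closed, and the last claim is \cite[Prop.~2.3]{HP}.\qed

\section{Length}\label{length}
From now on $\lambda(\cdot)$ is affine, so that $g_t=(1-t)g_0+tg_1$. In this section \eqref{B} holds, $0<\sigma\le1$, and $\E$ denotes the mean over $v\in[-\sigma,\sigma]^n$. Put
$$L(v):=\sum_{j=1}^nL_j(v),\qquad L_j(v):=\int_\R\#\{(x,t)\in S_v:x_j=c\}\,dc.$$
By (F2), the $x$-component of \emph{every} arc in $S_v$ has length at most $L(v)$.

\begin{df}
The nonconvexity is \emph{confined to $k$ coordinates} if, writing $x=(y,z)\in\R^k\times\R^{n-k}$, each $e_1f_i(y,z)$ is convex in $z$.
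\end{df}

For $k=n$ this is no restriction. In general it holds whenever each $f_i(y,z)+\frac12|y|^2$ is convex, since partial minimization preserves convexity.

\begin{thm}\label{thm:length}
Let the $f_i$ be proper and lsc, and assume \eqref{B}. Then
\begin{equation}\label{eq:all}
\E L\le n^{3/2}\,8^n\,(2\sigma)^{1-n}.
\end{equation}
If the nonconvexity is confined to $k$ coordinates, then also
\begin{equation}\label{eq:k}
\E L\le C_k\,n\,\sigma^{-k-1/2},
\end{equation}
where $C_k$ depends only on $k$.
\end{thm}

The constants involve no bound on the values or slopes of the $f_i$.

\medskip
\pf \emph{Step 1: reduction to smooth functions.} Let $g_t^\epsilon=(1-\epsilon)\,g_t*\mu_\epsilon$, where $\mu_\epsilon$ is an even mollifier and $\epsilon\downarrow0$ along a sequence. These functions are smooth, convex and $1$-Lipschitz. If $\frac12q-g_t$ is convex in $z$, then $\frac12q-g_t^\epsilon$ is strongly convex in $z$. By \eqref{eq:proxstab}, the associated maps $F^\epsilon$ converge to $F$ locally uniformly.

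Let $N(v,c)$ be the number of preimages of $(v,c)$ under $(\xi,t)\mapsto(F(\xi,t),\xi_j)$, and define $N^\epsilon$ likewise. By Lemma \ref{lem:minty}, $L_j(v)=\int N(v,c)\,dc$. By (F1), $N$ is measurable, and for almost every $(v,c)$ all preimages are regular. A regular preimage is isolated and has local degree $\pm1$, so it persists under uniformly small perturbations. Hence $N\le\liminf N^\epsilon$ almost everywhere.

By Fatou's lemma it suffices to prove the bounds for $g_t^\epsilon$, which we now call $g_t$. Translation does not affect $L_j$, so we may also replace $S_v$ by the level set $\{H=v\}$ of
\begin{equation}\label{eq:H}
H(x,t):=x-\nabla g_t(x).
\end{equation}

\emph{Step 2: proof of \eqref{eq:all}.} Let $W=\nabla g_1-\nabla g_0$. The Jacobian determinant of $(x,t)\mapsto(H(x,t),x_j)$ is, up to sign, the $j$th entry of $\adj(I-\nabla^2g_t)W$. Since $0\preceq\nabla^2g_t\preceq\nabla^2g_0+\nabla^2g_1$, comparing eigenvalues gives
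$$\|\adj(I-\nabla^2g_t)\|\le\det(I+\nabla^2g_t)\le\det(I+\nabla^2g_0+\nabla^2g_1)=:J(x).$$
For fixed $x$, the point $H(x,t)$ moves along a straight line with speed $|W(x)|$. Therefore
$$\int_0^1|W(x)|\,\mathbf 1\{H(x,t)\in[-\sigma,\sigma]^n\}\,dt\le2\sigma\sqrt n,$$
and the integral vanishes unless $x\in[-2,2]^n$. The map $x+\nabla g_0(x)+\nabla g_1(x)$ sends $[-2,2]^n$ injectively into $[-4,4]^n$, so the integral of $J$ over $[-2,2]^n$ is at most $8^n$. Now (F1) gives $\E L_j\le(2\sigma)^{-n}\cdot2\sigma\sqrt n\cdot8^n$.

\emph{Step 3: a partial conjugate.} Write $v=(a,b)\in\R^k\times\R^{n-k}$ and define
$$\Gamma(y,t,b):=|y|^2+t^2+\max_z\left\{g_t(y,z)-\tfrac12|z|^2+\langle b,z\rangle\right\}.$$
The maximand is strongly concave in $z$, so $\Gamma$ is smooth. For fixed $z$, the function $|y|^2+t^2+g_t(y,z)$ is jointly convex in $(y,t)\in\R^k\times[0,1]$, because its mixed derivative has norm at most $2$. Hence $\Gamma$ is jointly convex.

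The maximizer satisfies $z=b+\nabla_zg_t(y,z)$, and
$$\nabla_y\Gamma=2y+\nabla_yg_t(y,z),\qquad\partial_t\Gamma=2t+(g_1-g_0)(y,z),\qquad\nabla_b\Gamma=z.$$
Thus the level set $\{H=(a,b)\}$ is given by
\begin{equation}\label{eq:level}
3y-\nabla_y\Gamma(y,t,b)=a,\qquad z=\nabla_b\Gamma(y,t,b).
\end{equation}
All relevant points $(y,t,b)$ lie in the box $D=[-2,2]^k\times[0,1]\times[-\sigma,\sigma]^{n-k}$. On $D$ we have $|\partial_{y_j}\Gamma|\le5$ and $|\partial_{b_l}\Gamma|\le2$. Moreover $|z-b|\le1$ and $g_1-g_0$ is $2$-Lipschitz. So for fixed $b$, the values of $\partial_t\Gamma$ lie in an interval whose length depends only on $k$.

\emph{Step 4: minors.} Let $A=\nabla^2\Gamma$, and let $A[I|I']$ be its minor with rows $I$ and columns $I'$. A bar denotes the mean over $D$, and $C_k$ may change from line to line.

Fix the variables outside a set $I$. The gradient of $\Gamma$ in the variables $I$ is monotone, so it is injective on the set where $A[I|I]>0$. The integral of $A[I|I]$ over these variables is therefore at most the volume of the image of that gradient. With $Y=\{y_1,\dots,y_k\}$, the bounds of Step 3 yield
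$$\overline{A[I|I]}\le C_k\ \text{ if }I\subset Y\cup\{t\},\qquad\overline{A[I|I]}\le\frac{C_k}\sigma\ \text{ if }I\subset Y\cup\{b_l\}.$$
Since $A\succeq0$, we have $A[I|I']^2\le A[I|I]\,A[I'|I']$. For $I'\subset Y\cup\{t\}$, the Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:minors}
\overline{|A[I|I']|}\le C_k\,\sigma^{-1/2}\quad\text{whenever }I\subset Y\cup\{b_l\}\text{ or }I\subset Y.
\end{equation}

\emph{Step 5: proof of \eqref{eq:k}.} By \eqref{eq:level}, each coordinate $x_j$ on the level set is either a coordinate of $y$ or a derivative $\partial_{b_l}\Gamma$. For fixed $b$, apply (F1) to
$$\Psi(y,t)=(3y-\nabla_y\Gamma,\ x_j).$$
Averaging over $b$ gives $\E L_j\le(2\sigma)^{-k}4^k\,\overline{|\det D\Psi|}$. Expand the determinant by multilinearity in its first $k$ rows. This produces at most $2^k$ minors of the kind in \eqref{eq:minors}, with coefficients of size at most $3^k$. Hence $\E L_j\le C_k\sigma^{-k-1/2}$, and we sum over $j$.\qed

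\medskip
For global minimizers, the argument with $k=0$ needs no convexity. Let $T_v$ be the set of $t$ for which $PA^v(\cdot,\lambda(t))$ has a unique minimizer $x_v(t)$. The total variation, which counts jumps at their full size, is
$$V(v):=\sup\left\{\sum_i|x_v(t_{i+1})-x_v(t_i)|:\ t_0<\dots<t_N\text{ in }T_v\right\}.$$

\begin{thm}\label{thm:min}
Let the $f_i$ be proper and lsc, and assume \eqref{B}. For almost every $v$, the set $T_v$ contains all rationals in $[0,1]$, and $\E V\le\sqrt{8n/\sigma}$.
\end{thm}
\pf Extend $g_t$ affinely to $t\in\R$, and put
$$\Gamma(t,v)=\max_X\left\{g_t(X)-\tfrac12|X|^2+\langle v,X\rangle\right\}.$$
This function is finite and convex. Its subdifferential is the convex hull of the vectors $((g_1-g_0)(X),X)$ over all maximizers $X$. By Lemma \ref{lem:stat}, the minimizers of $PA^v(\cdot,\lambda(t))$ are the points $X-v$. So $t\in T_v$ exactly when $\Gamma(t,\cdot)$ is differentiable at $v$, and then $\Gamma$ is differentiable at $(t,v)$. For each fixed $t$ this holds for almost every $v$, which proves the first claim. The minimizer map has a compact graph, so $x_v$ is continuous relative to $T_v$. Hence $V(v)$ can almost surely be computed from rational partitions.

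Let $\Gamma^\epsilon$ be a mollification of $\Gamma$. For $t\in[-\epsilon,1+\epsilon]$, every maximizer satisfies $|X-v|\le1+2\epsilon$. Consequently, uniformly for $t\in[0,1]$ and $v$ in the cube,
$$\int_0^1\partial_t^2\Gamma^\epsilon\,dt\le4+o(1),\qquad\E\,\partial_{v_j}^2\Gamma^\epsilon\le\frac{2+o(1)}\sigma.$$
Convexity gives $|\partial_t\nabla_v\Gamma^\epsilon|^2\le\partial_t^2\Gamma^\epsilon\sum_j\partial_{v_j}^2\Gamma^\epsilon$. By the Cauchy--Schwarz inequality,
$$\E\int_0^1|\partial_t\nabla_v\Gamma^\epsilon|\,dt\le\sqrt{8n/\sigma}+o(1).$$
For $t\in T_v$ we have $\nabla_v\Gamma^\epsilon(t,v)\to x_v(t)+v$. Fatou's lemma gives the bound for each rational partition, and monotone convergence along refining partitions completes the proof.\qed

\section{Branching}\label{branch}
A \emph{triod} is a homeomorphic copy of the letter Y. We use two results. Moore \cite{Moore} proved that every family of pairwise disjoint triods in the plane is countable. Alberti, Bianchini and Crippa \cite{ABC} proved that almost no level set of a $\C^{1,1/2}$ map from $\R^{n+1}$ to $\R^n$ contains a triod. H\"older conditions are understood locally.

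\begin{thm}\label{thm:nobranch}
Let $\lambda(\cdot)$ be affine, and assume one of the following:
\begin{enumerate}
\item $n\le2$ and each $P_1f_i$ is single-valued and Lipschitz;
\item each $e_1f_i$ is of class $\C^{2,1/2}$.
\end{enumerate}
Then for almost every $v$, the set $S_v$ contains no triod.
\end{thm}
\pf In both cases $\nabla h_i=P_1f_i$, and $S_v$ is a translate of the level set $\{H=v\}$ of \eqref{eq:H}. The second case is then the result of \cite{ABC}. For $n=1$ the level sets are disjoint subsets of the plane, and Moore's theorem applies.

Let $n=2$ and write $H(x,t)=H_0(x)-tW(x)$, with $H_0$ and $W$ Lipschitz. We distinguish triods by the value of $W$ at their branch point $(\bar x,\bar t)$.

Suppose that $W(\bar x)=0$, so that $v=H_0(\bar x)$. At almost every point of $\{W=0\}$ the map $W$ is differentiable with $DW=0$, and $H_0$ maps null sets to null sets. Together with (F1), this shows that outside a null set of $v$ we have $DW(\bar x)=0$ and $DH_0(\bar x)$ invertible. Then
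$$H(x,t)-v=DH_0(\bar x)(x-\bar x)+o(|x-\bar x|)$$
uniformly in $t$. Near $\{\bar x\}\times[0,1]$ the level set is just this segment, which has no branch point.

It remains to consider $\{W\ne0\}$. Cover it by countably many open discs $O$, on each of which one coordinate of $W$, say $W_1$, does not vanish. Fix $O$ and $v_1$. Within $O\times\R$, the equation $H_1(x,t)=v_1$ defines the graph of a continuous function $t=t(x)$, which is homeomorphic to the plane. For different $v_2$, the level sets $\{H=(v_1,v_2)\}$ are disjoint in this graph. By Moore's theorem, only countably many of them contain a triod in $O\times[0,1]$.

The set of $v$ admitting such a triod is analytic, hence measurable. Indeed, it is a continuous image of the set of embeddings of Y along which $H$ is constant, a Borel subset of the space of continuous maps. By Fubini's theorem it is null.\qed

\section{Examples}\label{examples}
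All examples have $m=2$ and $\lambda(t)=(1-t,t)$, and they follow one template. Fix a smooth, even, convex function $\omega$ on $\R$ that vanishes exactly on $[-2,2]$ and satisfies $\omega'(\tau)\ge\tau-3$ for $\tau\ge0$. Put $\rho=4n+4$. Call $\Theta\in\C^2(\R^n)$ \emph{admissible} if $|\Theta|$, $|\nabla\Theta|$ and $\|\nabla^2\Theta\|$ are at most $\frac12$ on $3\rho\B$. For $X=(s,\eta)\in\R\times\R^{n-1}$, set
\begin{align*}
U_t(X)&:=\tfrac12s^2-(n+1)(2t-1)s+\sum_j\omega(\eta_j)+\Theta(X),\\
Z_w&:=\{(X,t)\in\rho\B\times[0,1]:\nabla U_t(X)=w\}.
\end{align*}
The first equation defining $Z_w$ is
\begin{equation}\label{eq:s}
(n+1)(2t-1)=s+\partial_s\Theta-w_s.
\end{equation}
So if $|w|\le\frac12$, a crossing path in $Z_w$ starts with $s\le-n$ and ends with $s\ge n$.

\begin{lem}\label{lem:real}
There is $K>0$, depending only on $n$, such that each admissible $\Theta$ yields proper, lsc functions $f_1,f_2$ satisfying \eqref{B} with the following properties.
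\begin{enumerate}
\item If $|Kv|\le\frac12$, then $(x,t)\mapsto(3\rho(x+v),t)$ maps $S_v$ onto $Z_{Kv}$.
\item The envelopes $e_1f_i$ are as smooth as $\Theta$. They are convex in any group of coordinates in which $U_0$ is convex on $2\rho\B$.
\end{enumerate}
\end{lem}
\pf Choose a smooth function $\zeta\le2\rho$ with $\zeta(\tau)=\tau$ on $[0,\rho]$ and $0<\zeta'<1$ on $(\rho,\infty)$. Let $\beta(X)=\int_0^{|X|}\zeta$. Then $0\prec\nabla^2\beta\preceq I$, and $\nabla^2\beta\prec I$ outside $\rho\B$. Let $\chi$ be a smooth cutoff equal to $1$ on $2\rho\B$ and supported in $3\rho\B$. Put $G_t=\beta-\epsilon\chi U_t$. For small $\epsilon$ depending only on $n$, the function $G_t$ is convex and $3\rho$-Lipschitz, and
$$\tfrac12q-G_t=(\tfrac12q-\beta)+\epsilon\chi U_t$$
has a positive definite Hessian outside $2\rho\B$.

On $\rho\B$ this last function equals $\epsilon U_t$. For $\rho\le|X|\le2\rho$ its radial derivative exceeds $\epsilon$, since
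$$\langle\nabla U_t(X),X\rangle\ge|X|^2-(n+2+3\sqrt n)|X|>|X|.$$
For $|X|\ge2\rho$ its radial derivative is at least $2\rho-\zeta(2\rho)-O(\epsilon)>\epsilon$. Hence, for $|w|\le\frac12$, the solutions of $X-\nabla G_t(X)=\epsilon w$ are exactly the points of $Z_w$.

Take $g_t=G_t(3\rho\,\cdot)/(3\rho)^2$, $f_1=g_0^*-\frac12q$, $f_2=g_1^*-\frac12q$ and $K=3\rho/\epsilon$. The first property follows from Lemma \ref{lem:stat}, and the second from the formula for $\frac12q-G_t$.\qed

\medskip
We first show that the tilt cannot be omitted.

\begin{prop}\label{prop:nopath}
There are convex $f_1,f_2$ on $\R^2$ satisfying \eqref{B}, with $\C^\infty$ envelopes, for which $S_0$ contains no crossing path.
\end{prop}
\pf Take $\Theta(s,z)=\kappa e^{-1/s^2}(z-\sin\frac1s)^2$, extended by zero at $s=0$. It is smooth, and admissible for small $\kappa>0$. On $3\rho\B$ we have $\partial_z^2\Theta=2\kappa e^{-1/s^2}$ and $(\partial_s\partial_z\Theta)^2\le C\kappa^2e^{-1/s^2}$. So $U_0$ is convex there for small $\kappa$. The envelopes are then convex. Thus $\nabla g_0$ and $\nabla g_1$ are $1$-Lipschitz, and the $f_i$ are convex.

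On $Z_0$ we have $z=\sin\frac1s$ whenever $s\ne0$. Along a crossing path, $z$ would have no limit as $s$ first reaches $0$.\qed

\medskip
Next we match the exponents of Section \ref{length}. Each nonconvex coordinate will force $s$ to move back and forth about $1/\sigma$ times more often. A convex coordinate will then oscillate about $\sigma^{-1/2}$ times on each pass.

\begin{thm}\label{thm:sharp}
Let $0\le k\le n$. There are $c_n,\sigma_n>0$ such that for each $0<\sigma\le\sigma_n$ there exist $f_1,f_2$ satisfying \eqref{B}, with $\C^\infty$ envelopes and nonconvexity confined to $k$ coordinates, with the following property. For every $v\in[-\sigma,\sigma]^n$, the $x$-component of every crossing path in $S_v$ has length at least
$$c_n\,\sigma^{-\min\{k+1/2,\ n-1\}}.$$
For $k=0$ and $n\ge2$, also $V(v)\ge c_n\sigma^{-1/2}$.
\end{thm}
\pf Let $\ell=\min\{k,n-1\}$ and write $\eta=(y,z)\in\R^\ell\times\R^{n-1-\ell}$. For an integer $N\ge50$ and $a_j=n-j+\frac12$, put
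$$\Theta=\frac\kappa N\left[\sum_{j=1}^\ell\left(\frac{a_j}{\pi N}\sin(\pi Ny_j)-sy_j\right)+\sum_l\left(\frac12z_l^2-z_l\sin(\sqrt Ns)\right)\right].$$
This is admissible for all $N$ once $\kappa=\kappa(n)\in(0,1)$ is small. The Hessian of $U_0$ in $(s,z)$, evaluated at $(\dot s,\dot z)$, is at least
$$\Big(1-\kappa\sum_l|z_l|-2n\kappa\Big)\dot s^2+\frac\kappa{2N}|\dot z|^2.$$
For small $\kappa$ it is positive definite on $2\rho\B$. After reordering the coordinates, the nonconvexity is confined to $\ell\le k$ of them.

Let $|w|\le\kappa/(4N)$. On $Z_w$ we have
\begin{equation}\label{eq:mountain}
\left|s-a_j\cos(\pi Ny_j)-\frac N\kappa\omega'(y_j)\right|\le\frac14,\qquad|z_l-\sin(\sqrt Ns)|\le\frac14.
\end{equation}
For the second inequality, note that the equation for $z_l$ forces $|z_l|\le\frac54$, so $\omega'(z_l)=0$.

Call a piece of a path a \emph{$j$-sweep} if along it $s$ passes from $s\le-(n-j)$ to $s\ge n-j$, or the reverse. A crossing path is a $0$-sweep. Let $1\le j\le\ell$. At the ends of a $(j-1)$-sweep we have $|s|\ge a_j+\frac12$. By \eqref{eq:mountain}, $y_j<-2$ at one end and $y_j>2$ at the other. So $y_j$ first reaches the $4N+1$ multiples of $1/N$ in $[-2,2]$ in order. At these moments $s$ alternates in sign, with $|s|\ge a_j-\frac14\ge n-j$. Thus each $(j-1)$-sweep contains $4N$ nonoverlapping $j$-sweeps.

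It follows that $s$ traverses $[-1,1]$ at least $(4N)^\ell$ times. Each traversal has length at least $2$. If $k\le n-2$, the coordinate $z_1$ is present, and by \eqref{eq:mountain} it travels at least $\frac32(2\sqrt N/\pi-2)\ge\frac12\sqrt N$ on each traversal. Take $N=\lfloor\kappa/(4K\sqrt n\,\sigma)\rfloor$ and apply Lemma \ref{lem:real}.

If $k=0$, then $U_t$ is strictly convex on $\rho\B$. For each $t$ the minimizer is the only stationary point, so the minimizers form a crossing path.\qed

\medskip
Finally, we show that both parts of Theorem \ref{thm:nobranch} are sharp.

\begin{thm}\label{thm:branch}
Let $n\ge3$ and $0<\alpha<\frac12$. There are $f_1,f_2$ satisfying \eqref{B}, with $\C^{2,\alpha}$ envelopes and Lipschitz proximal mappings, such that the following holds for almost every $v$ near $0$. The set $S_v$ has exactly one point with $t=0$, and it contains two crossing arcs that share an initial subarc and are disjoint afterwards.
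\end{thm}
\pf Let $Q=[-1,1]^2$, and let $\mathcal D$ be the set of smooth functions with compact support in the interior of $Q$. Fix a smooth function $\vartheta$ with $\vartheta'>0$ on $(-1,1)$ and $\vartheta(\tau)=\pm1$ for $\pm\tau\ge1$. Say that $\varphi$ has a \emph{well} on the square $c+\varrho Q$, with \emph{range} $u+bQ$, if
$$\nabla\varphi(c+\varrho y)=u+b\,(\vartheta(y_1),\vartheta(y_2))\quad\text{for }y\in Q.$$
Each interior point of the range is the gradient at exactly one point of the well. A well common to two functions is also a well of their convex combinations.

Fix $\varphi\in\mathcal D$ with two wells of range $Q$, on disjoint squares $c^\pm+\varrho Q$ in the open upper half of $Q$. For $u$ interior to $Q$, let $y_0^\pm(u)$ be the points of these wells at which $\nabla\varphi=u$. We shall deform $\varphi$ with $s$ so that, for almost every $u$, these two points meet.

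\emph{Step 1: splitting the wells.} For a large integer $\nu$, put
$$N=\nu^3,\qquad M=\nu^2,\qquad b=\frac1N,\qquad a=\frac1{4M}.$$
Since $\alpha<\frac12$, we may fix $\nu$ so that $b<a^{1+\alpha}$. Divide $Q$ into $N^2=M^3$ equal squares $Q_j=u_j+bQ$. Define the staircase
$$\vartheta_1(\tau)=b\sum_{l=1}^N\vartheta\big(2N(\tau-\tau_l)\big),\qquad\tau_l=-1+\frac{2l-1}N.$$
Choose $\varphi_1\in\mathcal D$ with $\nabla\varphi_1(c^\pm+\varrho y)=(\vartheta_1(y_1),\vartheta_1(y_2))$ for $y\in Q$. Then $\varphi_1$ has $2N^2$ disjoint small wells, labelled $(j,\pm)$, with range $Q_j$. Call their positions \emph{home}.

Let $u$ be interior to $Q_j$. For each function on the segment from $\varphi$ to $\varphi_1$, the gradient equals $u$ at exactly one point of each square $c^\pm+\varrho Q$. This point moves continuously from $y_0^\pm(u)$ into the well $(j,\pm)$.

\emph{Step 2: moving the wells.} Choose $M$ disjoint closed intervals of length $a$ in $(\frac14,\frac34)$, called \emph{slots}. Choose $M^2$ disjoint translates of $aQ$ in the open lower half of $Q$. Their products are $N^2$ disjoint \emph{cells}
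$$\Omega_j=T_j(\Omega),\qquad\Omega=[0,1]\times Q,\qquad T_j(s,y)=(s_j+as,\ d_j+ay).$$
For each slot choose a function in $\mathcal D$ as follows. For every cell $\Omega_j$ of that slot, it equals
$$\langle u_j,y\rangle+ab\,\varphi\big((y-d_j)/a\big)\quad\text{on }d_j+aQ.$$
This places the wells $(j,\pm)$ on $d_j+a(c^\pm+\varrho Q)$. All other small wells are at home.

Any two arrangements of disjoint labelled squares in the interior of $Q$ are joined by a smooth motion through such arrangements. To see this, shrink the squares, move their centers while keeping them distinct, and enlarge them again. Cutting off the potentials of the moving wells gives a smooth family in $\mathcal D$. Line segments join its ends to any given functions with the same initial and final wells.

After smooth reparametrization, we obtain a smooth function $\Phi_1(s,y)$ with these properties:
\begin{itemize}
\item $\psi:=\Phi_1-\varphi$ has compact support in the interior of $\Omega$;
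\item $\Phi_1(s,\cdot)$ runs along the segment from $\varphi$ to $\varphi_1$ for $s\in[0,\frac14]$, and back for $s\in[\frac34,1]$;
\item in between, it carries the small wells continuously and disjointly, and during each slot it equals the function chosen for that slot.
\end{itemize}

For $u$ interior to $Q_j$, following the wells $(j,\pm)$ gives two continuous curves $s\mapsto y^\pm(s)\in Q$ along which $\nabla_y\Phi_1=u$. They never meet, and they start and end at $y_0^\pm(u)$. Over the slot of $\Omega_j$, their graphs are the $T_j$-images of the constant curves $y_0^\pm(u')$, where $u'=(u-u_j)/b$. Otherwise their graphs avoid all cells.

\emph{Step 3: iteration.} Put
$$\Phi:=\varphi+\sum_{l=0}^\infty(ab)^l\sum_{j_1,\dots,j_l}\psi\circ(T_{j_1}\circ\cdots\circ T_{j_l})^{-1}.$$
The summands of level $l$ have disjoint supports. So the derivatives of order $i\le3$ of their sum are $O((ba^{1-i})^l)$. By interpolation, its $\C^{2,\alpha}$ norm is $O((b/a^{1+\alpha})^l)$. Hence $\Phi\in\C^{2,\alpha}$. Off the cells $\Phi=\Phi_1$, and on $\Omega$ we have
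\begin{equation}\label{eq:self}
(\nabla_y\Phi)\circ T_j=u_j+b\,\nabla_y\Phi.
\end{equation}

Let $u\in Q$ have irrational coordinates. Then $u$ is interior to some $Q_j$, and $u'$ again has irrational coordinates. In the curves of Step 2, replace the two constant pieces in $\Omega_j$ by the $T_j$-images of the curves for $u'$. Repeat this in the resulting smaller cell, and so on. The changes take place in nested cells that shrink to a point $(s^*,y^*)$, so the curves converge uniformly.

By \eqref{eq:self} and continuity, the limits $y^\pm$ satisfy $\nabla_y\Phi(s,y^\pm(s))=u$ for all $s\in[0,1]$. Both equal $y^*$ at $s^*$. At any other $s$ they are changed only finitely often, and so they differ. Extend them as constants outside $[0,1]$, where $\Phi=\varphi$.

\emph{Step 4: the two arcs.} Let $\varphi_0$ be a convex function on $\R^2$ with $\nabla\varphi_0(c^++\varrho y)=(\vartheta(y_1),\vartheta(y_2))$ for all $y$. Redefine $\Phi$ for $s\le0$ so that it equals $\varphi_0$ for $s\le-1$ and passes smoothly along the segment from $\varphi_0$ to $\varphi$ on $[-1,0]$. The curve $y^+$ still solves $\nabla_y\Phi=u$.

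Write $\eta=(y,z)\in\R^2\times\R^{n-3}$, and take $\Theta=\kappa(\Phi+\frac12|z|^2)$ with $\kappa\in(0,\frac12]$ so small that $\Theta$ is admissible. Let $|w|<\kappa$, and suppose that $u=w_y/\kappa$ has irrational coordinates.

A point of $Z_w$ with $t=0$ has $s\le-n$, where $\Phi=\varphi_0$. The equations then separate, and their only solution is
$$s=w_s-n-1,\qquad y=y_0^+(u),\qquad z=w_z/\kappa.$$
Now let $s$ increase from $w_s-n-1$ to $w_s+n+1$, keep $z$ fixed, and define $t$ by \eqref{eq:s}. Then $t$ stays in $[0,1]$ and goes from $0$ to $1$, because $|\partial_s\Theta|\le\frac12$ and $\partial_s\Theta=0$ for $|s|\ge1$. For the first arc take $y=y^+(s)$ throughout. For the second, switch from $y^+$ to $y^-$ at $s^*$. Both lie in $Z_w$, and Lemma \ref{lem:real} transfers them to $S_{w/K}$. The proximal mappings $\nabla g_0$ and $\nabla g_1$ are Lipschitz, since $\nabla^2G_t$ is bounded.\qed

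\section{Conclusion}
For proper, lsc functions with bounded domains, almost every tilt gives the NC-proximal average a crossing arc of stationary points of finite length. For a fixed number of nonconvex coordinates, its expected length in $\R^n$ is polynomial in the dimension and in $1/\sigma$, and the exponent of $1/\sigma$ is determined exactly. The jumps of the minimizers found in \cite{HP} are then almost surely summable. In dimension three and higher, uniqueness of the continuation can fail for envelopes less smooth than $\C^{2,1/2}$.

These results bound the length of the path, not the cost of computing it. We do not know whether the planar case of Theorem \ref{thm:nobranch} holds without Lipschitz proximal mappings.

\begin{thebibliography}{99}
\bibitem{AA} G. Alberti and L. Ambrosio. A geometrical approach to monotone functions in $\R^n$. \emph{Math. Z.} 230 (1999).
\bibitem{ABC} G. Alberti, S. Bianchini and G. Crippa. Structure of level sets and Sard-type properties of Lipschitz maps. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} (5) 12 (2013).
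\bibitem{ALY} J. C. Alexander, T.-Y. Li and J. A. Yorke. Piecewise smooth homotopies. In \emph{Homotopy Methods and Global Convergence}, Plenum, 1983.
\bibitem{BLT} H. H. Bauschke, Y. Lucet and M. Trienis. How to transform one convex function continuously into another. \emph{SIAM Rev.} 50 (2008).
\bibitem{BW} S. C. Billups and L. T. Watson. A probability-one homotopy algorithm for nonsmooth equations and mixed complementarity problems. \emph{SIAM J. Optim.} 12 (2002).
\bibitem{BP} J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Math. Program.} 195 (2022).
\bibitem{Browder} F. E. Browder. On continuity of fixed points under deformations of continuous mappings. \emph{Summa Brasil. Math.} 4 (1960).
\bibitem{CWP} J. Chen, X. Wang and C. Planiden. A proximal average for prox-bounded functions. \emph{SIAM J. Optim.} 30 (2020).
\bibitem{CMY} S.-N. Chow, J. Mallet-Paret and J. A. Yorke. Finding zeroes of maps: homotopy methods that are constructive with probability one. \emph{Math. Comp.} 32 (1978).
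\bibitem{DL} D. Drusvyatskiy and A. S. Lewis. Generic nondegeneracy in convex optimization. \emph{Proc. Amer. Math. Soc.} 139 (2011).
\bibitem{Falconer} K. J. Falconer. \emph{The Geometry of Fractal Sets}. Cambridge University Press, 1985.
\bibitem{Federer} H. Federer. \emph{Geometric Measure Theory}. Springer, 1969.
\bibitem{GHW} R. Goebel, W. Hare and X. Wang. The optimal value and optimal solutions of the proximal average of convex functions. \emph{Nonlinear Anal.} 75 (2012).
\bibitem{GPY} J. E. Goodman, J. Pach and C. K. Yap. Mountain climbing, ladder moving, and the ring-width of a polygon. \emph{Amer. Math. Monthly} 96 (1989).
\bibitem{Hare} W. Hare. A proximal average for nonconvex functions: a proximal stability perspective. \emph{SIAM J. Optim.} 20 (2009).
\bibitem{HP} W. Hare and C. Planiden. The NC-proximal average for multiple functions. \emph{Optim. Lett.} 8 (2014); arXiv:1909.06222.
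\bibitem{Jo} H. Jo. From nonsmooth minima to smooth branches via heat kernel regularization. arXiv:2604.05372, 2026.
\bibitem{KN} J. A. Kelner and E. Nikolova. On the hardness and smoothed complexity of quasi-concave minimization. In \emph{Proc. FOCS}, 2007.
\bibitem{Minty} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29 (1962).
\bibitem{Moore} R. L. Moore. Concerning triods in the plane and the junction points of plane continua. \emph{Proc. Natl. Acad. Sci. USA} 14 (1928).
\bibitem{ST} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51 (2004).
\bibitem{SN} A. S. Suggala and P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. In \emph{Proc. ALT}, 2020.
\end{thebibliography}
\end{document}
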